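\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\op}{{\rm op}}
\newcommand{\pen}{{\rm pen}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the risk bounds for drift estimation\\
from diffusions with correlated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte and Marie proved a risk bound and an oracle inequality for the projection least squares estimator of the drift of $N$ diffusions driven by correlated Brownian motions. We give a short and self-contained proof of both theorems. Each model is equipped with a regularized norm and with one finite net of its unit sphere. Two scalar exponential bounds on this net replace the matrix martingale inequalities, the perturbation of inverse matrices and the chaining of the original proof. One more step shows that the oracle inequality holds without any sparsity condition on the correlation matrix.
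\end{abstract}

\section{Introduction}

Fix $T>0$, $x_0\in\mathbb R$ and two Lipschitz functions $b,\sigma:\mathbb R\to\mathbb R$, with $\sigma$ bounded. The observations are the strong solutions of
\[
X^i_t=x_0+\int_0^tb(X^i_s)ds+\int_0^t\sigma(X^i_s)dB^i_s\ ;\quad t\in[0,T],\quad i\in\{1,\dots,N\},
\]
where $(B^1,\dots,B^N)$ is a continuous centered Gaussian process with $\E(B^i_sB^k_t)=R_{i,k}(s\wedge t)$ for some correlation matrix $R$. In their joint filtration, the $B^i$'s are Brownian motions and $d\langle B^i,B^k\rangle_t=R_{i,k}dt$. The problem is to estimate $b_I:=b\mathbf 1_I$ on an interval $I$, which may be unbounded.

For independent paths, Comte and Genon-Catalot \cite{CGC} analyzed projection least squares estimators under a stability condition going back to Cohen {\it et al.} \cite{CDL}. Comte and Marie \cite{CM} treated sparse matrices $R$, and obtained a risk bound on a fixed model and an oracle inequality (their Theorems 1 and 2). Their proof applies the matrix Azuma inequality of Tropp \cite{Tropp} twice, each time with a moment bound on a compensator. It then uses perturbation bounds for inverse matrices to enclose the random collection of models between two deterministic ones. The noise is controlled by the chaining method of Baraud {\it et al.} \cite{BCV}. We know of no other proof of these two theorems. Among later works, Marie \cite{Marie} considers correlated copies with a drift depending on time only, so that no random Gram matrix occurs. Comte and Marie \cite{CM25}, for diffusions with an explanatory process, and Comte and Neubert \cite{CN}, for regression with a common noise, again use matrix deviation inequalities.

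We prove both theorems of \cite{CM} for the same estimators, with the same thresholds. The simplification comes from two observations. First, the stability condition of \cite{CM} bounds two quantities by the same number $K_N=o(\sqrt N)$: the dimension of the model, and the squared sup-norm of its normalized elements. So a net of the unit sphere has at most $9^{K_N}$ points, while the scalar Chernoff bound at each point is of order $e^{-cN/K_N}$, and a union bound suffices. Second, if deviations are measured in the regularized norm (\ref{norm}) below, this argument applies to every model of dimension at most $K_N$, whether it is stable or not. Then there is no need to show that the models accepted by the data belong to a deterministic stable collection. The same net also controls the noise.

The tools themselves are classical. Net arguments can be found in Vershynin \cite{Ver}, Chapter 4, and regularized norms are familiar from ridge regression (see Hsu {\it et al.} \cite{HKZ}). The least squares algebra, and the splitting of the risk along an event where norms are comparable, are as in \cite{BCV,CGC,CM}. The use of a single such event to handle the random collection as well appears in \cite{CN}, Lemma 5. No result of these papers is used here. From stochastic calculus we only need textbook facts (see Revuz and Yor \cite{RY}, Chapters IV and V).

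Section \ref{sec_est} presents the estimator and its risk bound. Section \ref{sec_sel} contains the oracle inequality and its extension to non-sparse matrices. All proofs are in Section \ref{sec_proofs}.

\section{The projection least squares estimator}\label{sec_est}

\subsection{The objective function and the Gram matrices}

Throughout, $NT>1$ and $N_T:=[NT]+1$. The assumptions are numbered as in \cite{CM}, and each of them is implied by the corresponding hypothesis there. The letter $C$ denotes constants depending only on $x_0$, $b$, $\sigma$, $T$, on the parameter $p$ below, and on the constants in the assumptions in force. In particular, $C$ never depends on $m$ or $N$.

\begin{assumption}\label{A1}
The functions $\varphi_1,\dots,\varphi_{N_T}$ are bounded and orthonormal in $\mathbb L^2(I,dx)$.
\end{assumption}

\noindent
We extend them by $0$ outside $I$, write $\|.\|$ for the norm of $\mathbb L^2(I,dx)$, and set, for $m\in\{1,\dots,N_T\}$,
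\[
\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}\quad{\rm and}\quad
L(m):=1\vee\sup_{x\in I}\sum_{j=1}^m\varphi_j(x)^2.
\]
The empirical norm and its theoretical version are given by
\[
\|\tau\|_N^2:=\frac1{NT}\sum_{i=1}^N\int_0^T\tau(X^i_t)^2dt\quad{\rm and}\quad
\|\tau\|_{f_T}^2:=\E(\|\tau\|_N^2)=\frac1T\int_0^T\E(\tau(X^1_t)^2)dt.
\]
Let $\widehat\Psi_m$ and $\Psi_m$ be the Gram matrices of $(\varphi_1,\dots,\varphi_m)$ for the associated scalar products $\langle.,.\rangle_N$ and $\langle.,.\rangle_{f_T}$. By convention, $\|A^{-1}\|_\op=\infty$ when $A$ is singular. When $\widehat\Psi_m$ is invertible, $\widehat b_m$ denotes the unique minimizer over $\mathcal S_m$ of
\[
\gamma_N(\tau):=\|\tau\|_N^2-\frac2{NT}\sum_{i=1}^N\int_0^T\tau(X^i_t)dX^i_t.
\]

\subsection{Risk bound on a fixed model}

Fix $p\ge12$. All the thresholds of \cite{CM} can be expressed through the single number
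\[
K_N:=\left(\frac{\mathfrak c_T(p)}2\cdot\frac{NT}{\log(NT)}\right)^{1/2}\quad{\rm with}\quad
\mathfrak c_T(p):=\frac1{256T(1+p/2)}.
\]
We only use that $K_N=o(\sqrt N)$. The truncated estimator is
\[
\widetilde b_m:=\widehat b_m\mathbf 1_{\widehat\Lambda_m}\quad{\rm with}\quad
\widehat\Lambda_m:=\{L(m)(\|\widehat\Psi_m^{-1}\|_\op\vee1)\le2K_N^2\}.
\]

\begin{assumption}\label{A2}
$L(m)(\|\Psi_m^{-1}\|_\op\vee1)\le K_N$.
\end{assumption}

\begin{assumption}\label{A3}
The set $\mathcal I_N:=\{i:R_{i,k}\neq0\textrm{ for some }k<i\}$ satisfies $|\mathcal I_N|\le\mathfrak c_3\sqrt N$ for a constant $\mathfrak c_3$.
\end{assumption}

\noindent
The bound required in \cite{CM} is $\mathfrak c_3N^{1/2-6/p}$, which is more restrictive. Finally, put
\[
\rho_N:=1+\frac1N\sum_{i\neq k}|R_{i,k}|.
\]

\begin{theorem}\label{T1}
If Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, then
\[
\E(\|\widetilde b_m-b_I\|_N^2)\le\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2
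+2\|\sigma\|_\infty^2\frac{m\rho_N}{NT}+\frac CN.
\]
\end{theorem}

\section{Model selection}\label{sec_sel}

The spaces $\mathcal S_m$ are nested by construction. Selecting $m$ requires two more conditions.

\begin{assumption}\label{A4}
For a constant $\mathfrak c_\varphi\ge1$, $L(m)\le\mathfrak c_\varphi^2m$ for all $m\le N_T$.
\end{assumption}

\begin{assumption}\label{A5}
For a constant $r$, $\|R\|_\op\le r$.
\end{assumption}

\noindent
The random and deterministic collections of models are
\begin{align*}
\widehat{\mathcal M}_N&:=\{m\le N_T:\mathfrak c_\varphi^4m(\|\widehat\Psi_m^{-1}\|_\op\vee1)\le K_N\},\\
\mathcal M_N&:=\{m\le N_T:\mathfrak c_\varphi^4m(\|\Psi_m^{-1}\|_\op\vee1)\le K_N/2\}.
\end{align*}
They are exactly those of \cite{CM}, whose constant $\mathfrak d_T(p)$ equals $\mathfrak c_T(p)/(2\mathfrak c_\varphi^4)$. The selected dimension is
\[
\widehat m:=\arg\min_{m\in\widehat{\mathcal M}_N}\{-\|\widehat b_m\|_N^2+\pen(m)\}\quad{\rm with}\quad
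\pen(m):=\mathfrak c_{\rm cal}\frac{m\rho_N}{NT},
\]
and $\widehat b_{\widehat m}:=0$ if $\widehat{\mathcal M}_N$ is empty.

\begin{theorem}\label{T2}
If Assumptions \ref{A1}, \ref{A3}, \ref{A4} and \ref{A5} hold, and if $\mathfrak c_{\rm cal}\ge\kappa_0:=576\,r\|\sigma\|_\infty^2$, then
\[
\E(\|\widehat b_{\widehat m}-b_I\|_N^2)\le
\min_{m\in\mathcal M_N}\left\{3\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+4\,\pen(m)\right\}+\frac CN.
\]
\end{theorem}

\noindent
This gives Theorem 2 of \cite{CM}, with the constant $\max\{3,4\mathfrak c_{\rm cal},C\}$. Sparsity enters our proof through one scalar inequality only, and this leads to the following extension. Theorems \ref{T1} and \ref{T2} do not depend on it.

\begin{theorem}\label{T3}
Assumption \ref{A3} can be dropped from Theorem \ref{T2}. In Theorem \ref{T1}, it can be replaced by Assumption \ref{A5}.
\end{theorem}

\noindent
{\bf Examples.} Both $\|R\|_\op$ and $\rho_N$ are at most $\max_i\sum_k|R_{i,k}|$. So Theorem \ref{T3} gives a variance term of order $m/(NT)$ for band matrices of bounded width and for block-diagonal matrices with blocks of bounded size. It also covers the matrix $(\rho^{|i-k|})_{i,k}$, $0<\rho<1$, used in the simulations of \cite{CM}, for which $|\mathcal I_N|=N-1$.

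\section{Proofs}\label{sec_proofs}

\subsection{Preliminaries}

{\bf Least squares.} Consider the random linear form on $\mathcal S_{N_T}$
\[
\nu_N(\tau):=\frac1{NT}\sum_{i=1}^N\int_0^T(\sigma\tau)(X^i_t)dB^i_t,
\]
defined on the $\varphi_j$'s and extended by linearity, so that $\tau$ may be random. Then
\begin{equation}\label{contrast}
\gamma_N(\tau)=\|\tau-b_I\|_N^2-\|b_I\|_N^2-2\nu_N(\tau).
\end{equation}
If $\widehat\Psi_m$ is invertible, the normal equations read $\langle\widehat b_m-b_I,\tau\rangle_N=\nu_N(\tau)$ for $\tau\in\mathcal S_m$. They give $\gamma_N(\widehat b_m)=-\|\widehat b_m\|_N^2$ and, by Pythagoras' theorem,
\begin{equation}\label{pyth}
\|\widehat b_m-b_I\|_N^2=\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2+W_m\quad{\rm with}\quad
W_m:=\sup_{\tau\in\mathcal S_m\setminus\{0\}}\frac{\nu_N(\tau)^2}{\|\tau\|_N^2}.
\end{equation}

\medskip\noindent
{\bf The norm and the net.} Write $K:=K_N$, and equip $\mathcal S_m$ with the Euclidean norm
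\begin{equation}\label{norm}
|\tau|_m^2:=\|\tau\|_{f_T}^2+\frac{L(m)}K\|\tau\|^2.
\end{equation}
By the Cauchy-Schwarz inequality, $\|\tau\|_\infty^2\le L(m)\|\tau\|^2\le K|\tau|_m^2$, whatever $\Psi_m$ is.

Let $\mathcal T_m$ be a maximal $1/4$-separated subset of the unit sphere of $(\mathcal S_m,|.|_m)$. The open balls of radius $1/8$ centered at its points are disjoint and lie in the ball of radius $9/8$, so $|\mathcal T_m|\le9^m$. Let $F$ be a linear or quadratic form on $\mathcal S_m$, and let $S$ be the maximum of $|F|$ on the sphere. Then $F$ is $2S$-Lipschitz on the sphere, and every point of the sphere is within $1/4$ of $\mathcal T_m$. Thus $S\le\max_{\mathcal T_m}|F|+S/2$, that is,
\begin{equation}\label{net}
\sup_{|\tau|_m=1}|F(\tau)|\le2\max_{\tau\in\mathcal T_m}|F(\tau)|.
\end{equation}

\medskip\noindent
{\bf The good event.} Both theorems use the event
\[
\Omega_N:=\left\{\big|\|\tau\|_N^2-\|\tau\|_{f_T}^2\big|\le\tfrac14|\tau|_m^2
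\ \textrm{ for all }m\le K\wedge N_T\textrm{ and }\tau\in\mathcal S_m\right\}.
\]
On $\Omega_N$, for every $m\le N_T$,
\begin{align}
L(m)\|\Psi_m^{-1}\|_\op\le K&\ \Longrightarrow\
\|.\|_{f_T}^2\le2\|.\|_N^2\textrm{ on }\mathcal S_m,\textrm{ and so }
\|\widehat\Psi_m^{-1}\|_\op\le2\|\Psi_m^{-1}\|_\op;\label{imp1}\\
L(m)\|\widehat\Psi_m^{-1}\|_\op\le K&\ \Longrightarrow\
\tfrac13|.|_m^2\le\|.\|_N^2\le2|.|_m^2\textrm{ on }\mathcal S_m.\label{imp2}
\end{align}
Indeed, both Gram matrices have trace at most $L(m)$, hence an eigenvalue at most $L(m)/m$. So either hypothesis forces $m\le K$. In (\ref{imp1}), the last term of (\ref{norm}) is at most $\|\tau\|_{f_T}^2$, whence $\|\tau\|_N^2\ge\|\tau\|_{f_T}^2-\frac12\|\tau\|_{f_T}^2$. In (\ref{imp2}), this term is at most $\|\tau\|_N^2$, whence
\[
|\tau|_m^2\le\|\tau\|_{f_T}^2+\|\tau\|_N^2\le2\|\tau\|_N^2+\tfrac14|\tau|_m^2,
\quad{\rm while}\quad
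\|\tau\|_N^2\le\|\tau\|_{f_T}^2+\tfrac14|\tau|_m^2\le2|\tau|_m^2.
\]

\subsection{Proof of Theorem \ref{T1}}

Two lemmas show that $\Omega_N^c$ is negligible, for both estimators at once.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1} and \ref{A3}, $\P(\Omega_N^c)\le Ce^{-\sqrt N}$.
\end{lemma}

\begin{lemma}\label{L2}
Under Assumption \ref{A1}, $\E(\|\overline b-b_I\|_N^4)\le CN^4$ for $\overline b=\widetilde b_m$. If Assumption \ref{A4} also holds, the same is true for $\overline b=\widehat b_{\widehat m}$.
\end{lemma}

\subsubsection{Steps of the proof}

By the two lemmas and the Cauchy-Schwarz inequality,
\begin{equation}\label{bad}
\E(\|\overline b-b_I\|_N^2\mathbf 1_{\Omega_N^c})\le CN^2e^{-\sqrt N/2}\le C/N.
\end{equation}
Assumption \ref{A2} implies $K\ge1$. On $\Omega_N$, (\ref{imp1}) gives $L(m)(\|\widehat\Psi_m^{-1}\|_\op\vee1)\le2K\le2K^2$, so that $\widetilde b_m=\widehat b_m$. It also gives $W_m\le2\sum_{j=1}^m\nu_N(\psi_j)^2$, where $(\psi_j)$ is an orthonormal basis of $(\mathcal S_m,\|.\|_{f_T})$. Since the $X^i$'s have the same law, the Cauchy-Schwarz inequality yields
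\[
\E(\nu_N(\psi_j)^2)=\frac1{(NT)^2}\sum_{i,k}R_{i,k}\int_0^T\E[(\sigma\psi_j)(X^i_t)(\sigma\psi_j)(X^k_t)]dt
\le\|\sigma\|_\infty^2\frac{\rho_N}{NT}.
\]
Take the expectation of (\ref{pyth}) on $\Omega_N$, bound the expected minimum by the minimum of the expectations, and add (\ref{bad}). \qed

\subsubsection{Proof of Lemma \ref{L1}}

Fix $m\le K\wedge N_T$, $\tau\in\mathcal T_m$ and a sign $\pm$. The variables $Y_i:=T^{-1}\int_0^T\tau(X^i_t)^2dt$ take values in $[0,K]$ and have mean $\|\tau\|_{f_T}^2\le1$. So the centered variables
\[
\xi_i:=\pm\frac{Y_i-\E(Y_i)}{16K}\quad\textrm{satisfy}\quad
|\xi_i|\le1\quad{\rm and}\quad\E(e^{\xi_i})\le1+\E(\xi_i^2)\le e^{1/(256K)},
\]
because $e^x\le1+x+x^2$ on $[-1,1]$ and $\E(Y_i^2)\le K$. The processes $B^i$, $i\notin\mathcal I_N$, are jointly Gaussian and pairwise uncorrelated. Hence they are independent, and so are the corresponding $\xi_i$'s. Bound the other $\xi_i$'s by $1$ and apply Markov's inequality:
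\begin{equation}\label{chernoff}
\P\left(\pm(\|\tau\|_N^2-\|\tau\|_{f_T}^2)>\frac18\right)
=\P\left(\sum_{i=1}^N\xi_i>\frac N{128K}\right)
\le\exp\left(|\mathcal I_N|-\frac N{256K}\right).
\end{equation}
By (\ref{net}) and a union bound over $m$, $\tau$ and the sign,
\[
\P(\Omega_N^c)\le9^{K+1}\exp\left(\mathfrak c_3\sqrt N-\frac N{256K}\right).
\]
Since $K=o(\sqrt N)$, the logarithm of this bound divided by $\sqrt N$ tends to $-\infty$. \qed

\subsubsection{Proof of Lemma \ref{L2}}

Either $\overline b=0$, or $\overline b=\widehat b_\ell$ for some $\ell\le N_T$ such that $L(\ell)\|\widehat\Psi_\ell^{-1}\|_\op\le K\vee2K^2\le CN$. We have $W_\ell\le\|\widehat\Psi_\ell^{-1}\|_\op\sum_{j\le\ell}\nu_N(\varphi_j)^2$, and $L$ is nondecreasing. So, by (\ref{pyth}), in all cases
\[
\|\overline b-b_I\|_N^2\le\|b_I\|_N^2+CN\sum_{j=1}^{N_T}\nu_N\big(\varphi_j/\sqrt{L(j)}\big)^2.
\]
Each $\nu_N(\varphi_j/\sqrt{L(j)})$ is an average of $N$ It\^o integrals whose integrands are bounded by $\|\sigma\|_\infty/T$. Its fourth moment is thus at most $C$, by the Jensen and Burkholder-Davis-Gundy inequalities. Also, $\E(\|b_I\|_N^4)\le\sup_{t\le T}\E(b(X^1_t)^4)\le C$, since the coefficients are Lipschitz. The triangle inequality in $\mathbb L^2(\P)$ ends the proof. \qed

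\subsection{Proof of Theorem \ref{T2}}

The only new ingredient is a bound on the $W_\ell$'s which is uniform in $\ell$. Set
\[
v:=\frac{48\,r\|\sigma\|_\infty^2}{NT}\quad{\rm and}\quad
\zeta:=\mathbf 1_{\Omega_N}\max_{\ell\in\widehat{\mathcal M}_N}(W_\ell-3\ell v)_+,
\]
with $\zeta:=0$ if $\widehat{\mathcal M}_N$ is empty.

\begin{lemma}\label{L3}
Under Assumptions \ref{A1}, \ref{A4} and \ref{A5}, $\E(\zeta)\le2v$.
\end{lemma}

\subsubsection{Steps of the proof}

Fix $m\in\mathcal M_N$ and $\tau\in\mathcal S_m$, and work on $\Omega_N$. By (\ref{imp1}), $m\in\widehat{\mathcal M}_N$. Hence $\ell:=m\vee\widehat m$ belongs to $\widehat{\mathcal M}_N$, and $\gamma_N(\widehat b_{\widehat m})+\pen(\widehat m)\le\gamma_N(\tau)+\pen(m)$. By (\ref{contrast}), with $h:=\widehat b_{\widehat m}-\tau\in\mathcal S_\ell$,
\[
\|\widehat b_{\widehat m}-b_I\|_N^2\le\|\tau-b_I\|_N^2+2\nu_N(h)+\pen(m)-\pen(\widehat m).
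\]
By the definition of $W_\ell$,
\[
2\nu_N(h)\le\tfrac14\|h\|_N^2+4W_\ell
\le\tfrac12\|\widehat b_{\widehat m}-b_I\|_N^2+\tfrac12\|\tau-b_I\|_N^2+4W_\ell.
\]
Since $\mathfrak c_{\rm cal}\ge\kappa_0$ and $\rho_N\ge1$, we have $4W_\ell\le12\ell v+4\zeta\le\pen(m)+\pen(\widehat m)+4\zeta$. Therefore,
\[
\|\widehat b_{\widehat m}-b_I\|_N^2\mathbf 1_{\Omega_N}\le3\|\tau-b_I\|_N^2+4\,\pen(m)+8\zeta.
\]
Take expectations, use Lemma \ref{L3} and (\ref{bad}), and minimize over $\tau$ and $m$. \qed

\subsubsection{Proof of Lemma \ref{L3}}

We may assume that $v>0$. For a continuous local martingale $M$ starting from $0$, the process $\exp(\lambda M-\lambda^2\langle M\rangle/2)$ is a supermartingale for each $\lambda\in\mathbb R$. With $\lambda=\pm a/w$, this gives the usual bound
\[
\P(|M_T|\ge a,\ \langle M\rangle_T\le w)\le2e^{-a^2/(2w)}\ ;\quad a,w>0.
\]
For a deterministic $\tau$, $NT\nu_N(\tau)$ is the value at $T$ of such a martingale, and
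\[
\langle M\rangle_T=\int_0^T\sum_{i,k}R_{i,k}(\sigma\tau)(X^i_t)(\sigma\tau)(X^k_t)dt
\le r\|\sigma\|_\infty^2NT\|\tau\|_N^2.
\]
So $\P(12\nu_N(\tau)^2\ge vy,\ \|\tau\|_N^2\le2)\le2e^{-y}$ for every $y>0$. On $\Omega_N\cap\{\ell\in\widehat{\mathcal M}_N\}$, by (\ref{imp2}) and (\ref{net}),
\[
W_\ell\le12\max_{\tau\in\mathcal T_\ell}\nu_N(\tau)^2\quad{\rm and}\quad
\max_{\tau\in\mathcal T_\ell}\|\tau\|_N^2\le2.
\]
Since $9e^{-3}<1/2$, a union bound with $y=3\ell+x$ gives
\[
\P(\zeta>vx)\le\sum_{\ell\ge1}2\cdot9^\ell e^{-3\ell-x}\le2e^{-x}\ ;\quad x\ge0.
\]
Integrating in $x$ proves the lemma, and completes the proof of the two theorems of \cite{CM}. \qed

\subsection{Proof of Theorem \ref{T3}}

Assumption \ref{A3} was only used in Lemma \ref{L1}, to bound the right-hand side of (\ref{chernoff}). We claim that, under Assumption \ref{A5}, the variables $\xi_i$ of that proof satisfy
\begin{equation}\label{holder}
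\E\left[\exp\left(\frac1r\sum_{i=1}^N\xi_i\right)\right]\le\prod_{i=1}^N[\E(e^{\xi_i})]^{1/r}.
\end{equation}
The product is at most $e^{N/(256rK)}$, so Markov's inequality bounds the probability in (\ref{chernoff}) by $e^{-N/(256rK)}$. Then $\P(\Omega_N^c)\le9^{K+1}e^{-N/(256rK)}\le Ce^{-\sqrt N}$, and all the other steps are unchanged.

Inequality (\ref{holder}) is a version, on path space, of the Gaussian H\"older inequality of Chen {\it et al.} \cite{CDP}. We prove it by the martingale method that Neveu \cite{Neveu} used for hypercontractivity. The martingale $D^i_t:=\E(e^{\xi_i}\,|\,B^i_s,\,s\le t)$ takes values in $[e^{-1},e]$, and $D^i_T=e^{\xi_i}$ because $X^i$ is a function of $B^i$. By It\^o's representation theorem, $dD^i_t=D^i_tu^i_tdB^i_t$ for a square integrable progressive process $u^i$. It\^o's formula for $\log D^i$ gives
\[
\xi_i-\log\E(e^{\xi_i})=\int_0^Tu^i_tdB^i_t-\frac12\int_0^T(u^i_t)^2dt.
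\]
In the joint filtration, $M:=r^{-1}\sum_i\int_0^.u^i_tdB^i_t$ is a martingale, and $\langle M\rangle_T\le r^{-1}\sum_i\int_0^T(u^i_t)^2dt$ by Assumption \ref{A5}. Hence
\[
\frac1r\sum_{i=1}^N\big(\xi_i-\log\E(e^{\xi_i})\big)\le M_T-\frac12\langle M\rangle_T.
\]
The exponential of the right-hand side has expectation at most $1$, which proves (\ref{holder}). \qed

\end{document}
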